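# Why Only the Euclidean Norm? A Sharp Learning Rate Threshold for Stochastic Norm-Constrained Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riabinin et al. (2026) derive a loss-dependent learning rate, with warm-up and decay, for optimizers built on a linear minimization oracle. Their deterministic guarantees hold in every norm, but their stochastic guarantee is Euclidean. We determine what happens in the other norms. The answer is governed by one number $\alpha\in[0,2]$, the asymmetry of the oracle. Let $D$ be the initial distance to a solution. A single-sample method can be driven out of any range of losses on which their schedule stays above $\alpha D$. In dimension at least three this threshold is sharp up to an absolute constant, however the learning rates are chosen. Under constant curvature, the optimal error floor scales as $\alpha$ for star-convex losses and as $\alpha^2$ for smooth convex ones. With any fixed momentum and batch size, their schedule can send the loss to infinity in every non-Euclidean norm. The main tool is a linear stability estimate for the Blaschke–Kakutani characterization of ellipsoids.

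## 1 Introduction

We consider the problem
$$\min_{x\in\mathcal X}\ \{f(x):=\mathbb E_\xi f_\xi(x)\},$$
where $\mathcal X$ is a $d$-dimensional parameter space with a norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$. A norm-constrained optimizer calls a linear minimization oracle (LMO) and updates
$$x^{t+1}=(1-\lambda\eta^t)x^t+\eta^t\operatorname{LMO}(g^t),\qquad \operatorname{LMO}(g)\in\arg\min_{\|q\|\le1}\langle g,q\rangle. \tag{1}$$
Here $\lambda\ge0$ is the weight decay, ties are broken by any measurable rule, and $\operatorname{LMO}(0)=0$. Until Section 4 we take $g^t=\nabla f_{\xi^t}(x^t)$ with independent samples $\xi^t$. The $\ell_2$, $\ell_\infty$ and spectral norms give the directions of normalized SGD, Lion and Muon.

Riabinin et al. (2026) let the curvature depend on the suboptimality gap $\Delta$ and obtain the schedule
$$\bar\eta(\Delta)=\frac{\Delta}{D\,\mathcal K(\Delta)},\qquad \mathcal K(\Delta)=K_0+K_1\Delta+K_\rho\Delta^\rho. \tag{2}$$
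For $\rho>1$ it first rises and then falls as the loss decreases. With exact gradients they prove convergence in any norm. With sampled gradients and interpolation, their Theorem 3 covers only the Euclidean norm, although their experiments use others. This leaves two questions:

*(i) For which norms does the stochastic guarantee hold?*

*(ii) In the remaining norms, which part of the warm-up and decay curve can be traversed by some choice of learning rates?*

Our contributions are as follows.

- We extend the stochastic guarantee to every norm by subtracting $\alpha D$ from (2). The bound acquires an additive term proportional to $\alpha$.
- We prove that every norm with $d\ge3$ and $\alpha>0$ admits unit gradients whose average has size at least $\alpha/100$, although each of their LMO steps is an ascent direction for that average.
- We deduce that the threshold $\alpha D$ is sharp on both the warm-up and the decay branch. This gives matching error floors with dimension-free constants.
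- We show that fixed momentum and fixed batch sizes do not restore convergence of (2) in any non-Euclidean norm.

## 2 Related Work

**Warm-up theory.** Alimisis et al. (2025) and Liu et al. (2025) explain warm-up for Euclidean gradient methods through gap-dependent curvature. Riabinin et al. (2026) carry this approach to LMO methods. Our upper bound follows their distance argument.

**Failures of norm-constrained optimizers.** Karimireddy et al. (2019) show that signSGD can stall for all step sizes, including on an interpolating least-squares problem. Parshakova et al. (2026) and Lai et al. (2026) show that Muon with fixed momentum fails on convex Lipschitz functions. Richtárik and Qian (2026) give a nonconvergent example in $\ell_\infty$ and show that distance monotonicity fails in $\ell_{3/2}$. These results concern particular norms. Ours cover all norms, including smooth ones arbitrarily close to Euclidean, and give the size of the failure. For smooth losses, convergence can be recovered by letting the batch size or the momentum horizon grow with the accuracy (Xiao et al., 2020; Kovalev, 2025).

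**Characterizations of Euclidean space.** A three-dimensional norm is Euclidean if every plane is the range of a norm-one projection (Blaschke, 1916; Kakutani, 1939). Gruber (1997) proved stability results for Blaschke's characterization. Chmieliński and Wójcik (2018) study approximate symmetry of orthogonality, a notion close to our $\alpha$. Contractive projections and isometric sections also appear together in Ivanov et al. (2023). We need an estimate that is linear in the error and controls the normals of the unit ball. We know of none in the literature and prove one in Appendix B.

## 3 Theoretical Analysis

### 3.1 Assumptions and the Asymmetry of a Norm

We use the stochastic assumptions of Riabinin et al., with a general norm in place of the Euclidean one. The losses are differentiable, $K_0,\rho>0$, and $K_1,K_\rho\ge0$.

**Assumption 1.** Some point $x^\star$ minimizes every $f_\xi$.

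Write $D=\|x^0-x^\star\|$, $\Delta_\xi(x)=f_\xi(x)-f_\xi(x^\star)$ and $\Delta^t_\xi=\Delta_{\xi^t}(x^t)$.

**Assumption 2.** Every $f_\xi$ is star-convex at $x^\star$. Equivalently, $\langle\nabla f_\xi(x),x-x^\star\rangle\ge\Delta_\xi(x)$ for all $x$.

**Assumption 3.** For all $x$ and $\xi$, $\ \|\nabla f_\xi(x)\|_\star\le\mathcal K(\Delta_\xi(x))\,\|x-x^\star\|$.

Call a pair $(g,u)$ *aligned* if $\|g\|_\star=\|u\|=\langle g,u\rangle=1$. For $g\neq0$, the pair $(g/\|g\|_\star,-\operatorname{LMO}(g))$ is aligned. The *asymmetry* of the norm is
$$\alpha:=\max\big\{|\langle g,v\rangle-\langle h,u\rangle|:\ (g,u),(h,v)\text{ aligned}\big\}\in[0,2].$$

**Proposition 1.**

1. $\alpha=0$ if and only if the norm is Euclidean, that is, induced by an inner product.
2. For $\ell_p$ and Schatten-$p$ norms with at least two coordinates or singular values, $|\frac1p-\frac12|\le\alpha\le4|\frac1p-\frac12|$.
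3. $\alpha=2$ if $\mathcal X$ contains $\ell_\infty^2$ isometrically. This includes the $\ell_\infty$ norm, the spectral norm, and any maximum of norms over two or more layers.

The last case contains all three geometries in the experiments of Riabinin et al., since their normalized SGD is layer-wise.

### 3.2 Progress above the Threshold

**Theorem 1.** Suppose Assumptions 1–3 hold. Run (1) with $\lambda=0$ and
$$\eta^t=\big(\bar\eta(\Delta^t_\xi)-\alpha D\big)_+.$$
Then, for every sequence of samples, $\|x^t-x^\star\|$ is nonincreasing and $\sum_t(\eta^t)^2\le D^2$. If also $\Delta_\xi^t\le M$ for all $t$, then
$$\frac1T\sum_{t<T}\Delta_\xi^t\le\mathcal K(M)D^2\Big(\frac1{\sqrt T}+\alpha\Big).$$

**Discussion of Theorem 1.**

- **The Euclidean case.** For $\alpha=0$ we recover the schedule and the rate of Riabinin et al., with the same constant.
- **A window of losses.** If $\bar\eta\ge\alpha D+\tau$ on a set of loss values, the sampled loss lies in that set at most $D^2/\tau^2$ times. When $\alpha,K_\rho>0$ and $\rho>1$, this window omits both the start of warm-up and the end of decay.
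- **Large asymmetry.** For $\alpha=2$ the method never moves. Corollary 1 shows that, under constant curvature, no learning rates improve on this by more than an absolute factor in the worst case.

### 3.3 Ascent in Every Non-Euclidean Norm

The term $\alpha D$ comes from using $\|x-x^\star\|$ as a potential, so one might hope that another potential removes it. Our main geometric result rules this out.

**Theorem 2.** Let $d\ge3$ and $\alpha>0$. There exist $\ell,g_1,\dots,g_n$ of dual norm one, probabilities $p_1,\dots,p_n$, and $\theta\ge\alpha/100$ such that
$$\sum_ip_ig_i=\theta\ell\qquad\text{and}\qquad\langle\ell,\operatorname{LMO}(g_i)\rangle>0\quad\text{for all }i, \tag{3}$$
under every choice of tie-breaking. Conversely, (3) forces $\theta\le\alpha$.

**Discussion of Theorem 2.**

- **Learning rates cannot help.** The mean gradient asks for $\langle\ell,x\rangle$ to decrease, while every sampled step increases it. Reweighting the steps does not change this sign.
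- **An example.** In $\ell_\infty^3$, take $\ell=\mathbf 1/3$ and $g_i=(e_i-\epsilon\mathbf 1)/(1+\epsilon)$ with equal probabilities and small $\epsilon>0$. Then $\langle\ell,\operatorname{LMO}(g_i)\rangle=1/3$ and $\theta=(1-3\epsilon)/(1+\epsilon)$.

### 3.4 Barriers below the Threshold

A *learning rate rule* is any choice of $\eta^t\ge0$ with $\lambda\eta^t\le1$ that does not depend on future samples. It may use the past, the current sample, and full knowledge of the problem. Put
$$\Phi(s)=\int_0^s\frac{d\sigma}{\mathcal K(\sigma)}.$$
Integrating Assumption 3 along a ray gives $\Phi(\Delta_\xi(x^0))\le D^2/2$. So only loss levels $s$ with $\Phi(s)\le D^2/2$ can occur at initialization.

**Theorem 3.** Let $d\ge3$, and let $s>0$ satisfy
$$\Phi(s)\le D^2/16\qquad\text{and}\qquad\bar\eta(s)\le10^{-4}\alpha D.$$
For every $T$ and $\delta>0$ there is a problem satisfying Assumptions 1–3, with $x^0=0$ and $\|x^\star\|=D$, such that for every weight decay and every learning rate rule,
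$$\Pr\big[\Delta_\xi(x^t)\ge2s\text{ for all }\xi\text{ and all }t\le T\big]\ge1-\delta.$$

**Discussion of Theorem 3.**

- **Comparison with Theorem 1.** The curve (2) was derived as a learning rate. Its position relative to $\alpha D$ also determines, up to absolute constants, which loss levels can trap the method.
- **Warm-up may not finish.** If $\rho>1$ and $K_\rho>0$, then $\Phi(\infty)<\infty$ and $\bar\eta(s)\to0$ as $s\to\infty$. For $\alpha>0$ and $D^2\ge16\Phi(\infty)$, every sufficiently high loss level can therefore be made a barrier, however gentle the warm-up.

Define the *error floor* of a class of problems with initial distance $D$ as
$$\inf_{T}\ \inf_{\lambda,\ \text{rule}}\ \sup_{\text{problem}}\ \mathbb E\min_{t\le T}\big(f(x^t)-f(x^\star)\big).$$

**Corollary 1.** For every norm with $d\ge3$, the error floor of (1) satisfies the following bounds.

| Class | Lower bound | Upper bound |
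|---|---|---|
| Assumptions 1–3 with $\mathcal K\equiv K_0$ | $10^{-4}\,\alpha K_0D^2$ | $\alpha K_0D^2$ |
| Convex $K_0$-smooth losses under Assumption 1 | $5\cdot10^{-5}\,\alpha^2K_0D^2$ | $\alpha^2K_0D^2$ |
| One convex $G$-Lipschitz loss, worst-case subgradients | $10^{-2}\,\alpha GD$ | $\alpha GD$ |

In each class the floor vanishes exactly for Euclidean norms. For Schatten-$p$ descent on smooth convex losses it is $\Theta\big((\frac1p-\frac12)^2K_0D^2\big)$, whatever the size of the matrices.

## 4 Momentum and Mini-Batch Extensions

Let $f_{B^t}$ be the average loss on a batch of $b$ independent samples, and let $\Delta_{B^t}$ be its gap. Consider (1) with $\lambda=0$ and
$$g^t=\sum_{j=0}^tw_j\nabla f_{B^{t-j}}(x^{t-j}),\qquad\eta^t=\bar\eta\big(\Delta_{B^t}(x^t)\big), \tag{4}$$
where $w_0>0$ and $\sum_j|w_j|<\infty$. This covers heavy-ball momentum, Nesterov momentum and the two-parameter momentum of Lion, each started from zero.

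**Theorem 4.** Let $d\ge3$, $\alpha>0$, $\rho>1$ and $K_\rho>0$. For every $D$, $b$, $(w_j)$ and $\delta>0$, there are convex $K_0$-smooth losses satisfying Assumptions 1–3 on which (4) gives $f(x^t)\to\infty$ with probability at least $1-\delta$.

Here the run moves backwards along the warm-up branch: the loss grows and the learning rate tends to zero. The proof uses rare samples to defeat a short memory, a device familiar from Reddi et al. (2018). The problem depends on $b$ and $(w_j)$, so the theorem does not conflict with guarantees that tune these to the problem.

## 5 Conclusion

In dimension at least three, the Euclidean restriction in the stochastic warm-up theorem is necessary. In any other norm, the schedule must exceed a threshold of order $\alpha D$ for progress to be guaranteed, and the resulting error floors are tight up to absolute constants. These are worst-case statements, and we have not optimized the constants. We leave open the exact dependence of the floor on momentum and batch size.

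## Appendix A. Asymmetry of Specific Optimizers

*Proof of Proposition 1.*

**Euclidean norms.** If $\|x\|^2=\langle Qx,x\rangle$ with $Q$ symmetric, the aligned pairs are $(Qu,u)$, so $\alpha=0$. Conversely, let $\alpha=0$. Put $J(0)=0$ and $J(x)=\|x\|g$, where $g$ is aligned with $x/\|x\|$. Then $\langle J(x),y\rangle=\langle J(y),x\rangle$. This form is therefore symmetric and bilinear, and it equals $\|x\|^2$ when $y=x$.

**Schatten and $\ell_p$ norms.** Let $\delta_p=|\frac1p-\frac12|$. It suffices to prove the upper bound for matrices and $1<p<\infty$, since vectors embed as diagonal matrices and $\alpha\le2$ always. We use an analytic family, as in Rochberg and Weiss (1983).

An aligned pair has the form $(u_{1-1/p},u_{1/p})$. Here $u_z=UA^zV^\top$, the matrices $U,V$ have orthonormal columns, and $A$ is positive diagonal with trace one. Write a second pair in the same way using $v_z$, and put $\Psi(z)=\operatorname{tr}(u_{1-z}^\top v_z)$. Hölder's inequality gives $|\Psi|\le1$ on the strip $0<\operatorname{Re}z<1$.

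The quantity to be bounded is $|\Psi(1/p)-\Psi(1-1/p)|$. The function $(\Psi(z)-\Psi(1-z))/2$ is bounded by one and vanishes at $1/2$. The map $z\mapsto\tan(\frac\pi2(z-\frac12))$ takes the strip conformally onto the unit disc. Schwarz's lemma gives $\alpha\le2\tan(\pi\delta_p/2)\le4\delta_p$.

For the lower bound, compare the pair $(e_1,e_1)$ with the pair given by $A=\operatorname{diag}(1/4,3/4)$. The difference is $|4^{-1/p}-4^{-(1-1/p)}|=\sinh(\delta_p\ln4)\ge\delta_p$.

**Spaces containing $\ell_\infty^2$.** Take $u=(1,1)$, $g=(1,0)$, $v=(1,-1)$ and $h=(0,-1)$. Extend $g$ and $h$ by Hahn–Banach. ∎

## Appendix B. Linear Stability of the Blaschke–Kakutani Theorem

**Lemma 1.** Let $E$ be a three-dimensional normed space and $0<\epsilon\le1/50$. Suppose that every two-dimensional subspace $H$ is the range of a linear projection $P_H$ with
$$\|P_Hy\|\le\|y\|+\epsilon\operatorname{dist}(y,H)\qquad\text{for all }y\in E. \tag{5}$$
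Then the asymmetry of $E$ is less than $100\epsilon$.

*Proof.* Fix a plane $H$ and put $a=4\epsilon\le0.08$. We carry $H$ through a half-turn about one of its lines, using the projections. The result is an approximate reflection of $H$. Having such a reflection for every line will force $H$ to be nearly Euclidean.

**Step 1: a half-turn.** Fix $0\ne x\in H$ and write $[y]=\operatorname{dist}(y,\mathbb Rx)$. We claim that there is a linear map $R:H\to H$ with
$$Rx=x,\qquad\det R=-\mu\le-e^{-a},\qquad\|Ry\|\le\|y\|+(e^a-1)[y]. \tag{6}$$

Auerbach's lemma, applied to the plane $E/\mathbb Rx$, gives $e_1,e_2\in E$ with $[e_i]=1$ and $[s_1e_1+s_2e_2]\ge\max_i|s_i|$. Traverse the square $\{s_1e_1+s_2e_2:\max_i|s_i|=1\}$ at unit coordinate speed by a path $y(t)$ with $y(0)\in H$. Then
$$[y(t)]\ge1,\qquad[y(t)-y(t')]\le|t-t'|,\qquad y(t+4)=-y(t).$$
For large $N$, put $\tau=4/N$, $y_k=y(k\tau)$, $H_k=\operatorname{span}(x,y_k)$ and $P_k=P_{H_k}$. Note that $H_0=H_N=H$ and $P_kx=x$.

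Apply (5) to $y+tx$ and minimize over $t$. This gives
$$[P_ky]\le[y]+\epsilon\operatorname{dist}(y,H_k)\le2[y].$$
For $y\in H_{k\pm1}$ we have $\operatorname{dist}(y,H_k)\le\tau[y]$, and hence
$$\|P_ky\|\le\|y\|+\epsilon\tau[y],\qquad[P_ky]\le(1+\epsilon\tau)[y]. \tag{7}$$
Iterating (7) shows that $R_N=P_N\cdots P_1|_H$ has the first and third properties in (6).

For the determinant, define $c_k$ by $P_ky_{k-1}\in c_ky_k+\mathbb Rx$. Since $y_N=-y_0$, we have $\det R_N=-\prod_{k=1}^Nc_k$. Also
$$|c_k-1|\le[P_k(y_{k-1}-y_k)]\le2\tau.$$
Except for $O(1)$ indices near the corners of the square, $y_{k-1}+y_{k+1}=2y_k$. In that case $P_ky_{k+1}\in(2-c_k)y_k+\mathbb Rx$, and (7) gives
$$c_k=\frac{1-(c_k-1)^2}{2-c_k}\ge(1-4\tau^2)\,e^{-\epsilon\tau}\frac{[y_k]}{[y_{k+1}]}.$$
For the exceptional indices, the same bound holds up to a factor $1-O(\tau)$. The ratios telescope to $[y_1]/[y_{N+1}]=1$, so $\liminf_N\prod_kc_k\ge e^{-a}$. The maps $R_N$ are bounded, and any limit point $R$ satisfies (6).

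**Step 2: the reflections are nearly orthogonal.** Let $B$ be the unit ball of $H$. Choose coordinates on $H$ in which $\int_Byy^\top dy$ is a multiple of the identity. These coordinates do not depend on $x$.

By (6), $RB\subseteq e^aB$. Integrating $yy^\top$ over both sets gives $\mu RR^\top\preceq e^{4a}I$. The singular values of $R$ therefore satisfy $\sigma_1\le e^{5a/2}$ and $\sigma_2=\mu/\sigma_1\ge e^{-7a/2}$.

Take $x=x_\varphi=(\cos\varphi,\sin\varphi)$ and $x^\perp_\varphi=(-\sin\varphi,\cos\varphi)$. In this basis,
$$R=\begin{pmatrix}1&\zeta\\0&-\mu\end{pmatrix},\qquad(\sigma_1-\sigma_2)^2=(1-\mu)^2+\zeta^2.$$
Using $\sinh t\le te^{t^2/6}$, we obtain $|\zeta|\le2e^{-a/2}\sinh(3a)\le6a$.

**Step 3: the normals are nearly radial.** Let $r(\varphi)=\|x_\varphi\|$, a Lipschitz function of period $\pi$. At an angle where $r$ is differentiable, the norm on $H$ has gradient $rx_\varphi+r'x_\varphi^\perp$. Apply the last inequality of (6) to $y=x_\varphi+tx_\varphi^\perp$, and let $t\to0$ from both sides:
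$$|\zeta r-(1+\mu)r'|\le(e^a-1)\,r_{\max}.$$
Since $e^a-1\le1.05a$ and $1+\mu\ge1.92$, we get $|r'|\le3.7a\,r_{\max}$ almost everywhere. Consequently $r_{\min}\ge(1-3.7a\pi/2)\,r_{\max}\ge0.53\,r_{\max}$. The Lipschitz constant of $r$ is therefore at most $7a\,r_{\min}$.

**Step 4: the asymmetry.** Take aligned pairs $(g,u)$ and $(h,v)$ in $E$, and let $H$ contain $u$ and $v$. Write $u=x_{\varphi_1}/r_1$ and $v=x_{\varphi_2}/r_2$, where $r_i=r(\varphi_i)$. Changing the sign of one pair if needed, we may assume that $\omega=\varphi_2-\varphi_1$ satisfies $|\omega|\le\pi/2$.

On $H$, the supporting functionals $g$ and $h$ have the form $r_ix_{\varphi_i}+m_ix_{\varphi_i}^\perp$, with $|m_i|\le7a\,r_{\min}$ by Step 3. Thus
$$|\langle g,v\rangle-\langle h,u\rangle|=\Big|\Big(\frac{r_1}{r_2}-\frac{r_2}{r_1}\Big)\cos\omega+\Big(\frac{m_1}{r_2}+\frac{m_2}{r_1}\Big)\sin\omega\Big|\le14a\,(|\omega|\cos\omega+1).$$
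Finally, $|\omega|\cos\omega\le|\omega|(\pi/2-|\omega|)\le\pi^2/16$. The right side is therefore at most $91\epsilon$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 1

**Lemma 2.** If $(g,u)$ is aligned, $\|y\|\le D$ and $0<\eta\le\langle g,y\rangle-\alpha D$, then $\|y-\eta u\|^2\le\|y\|^2-\eta^2$.

*Proof.* Let $r(s)=\|y-su\|$. For $s\in[0,\eta)$ we have $r(s)\ge\langle g,y\rangle-s>0$. Let $h$ be aligned with $v=(y-su)/r(s)$. For almost every $s$,
$$r'=-\langle h,u\rangle\le\alpha-\langle g,v\rangle,\qquad\text{so}\qquad rr'\le\alpha(r-D)-(\eta-s).$$
Wherever $r>D$, this implies $r'\le(\alpha/D)(r-D)$. Since $r(0)\le D$, Grönwall's inequality gives $r\le D$ throughout. Hence $rr'\le-(\eta-s)$, and integration finishes the proof. ∎

Suppose $y=x^t-x^\star$ satisfies $\|y\|\le D$ and $\eta^t>0$. By Assumption 2, $g^t\ne0$. With $g=g^t/\|g^t\|_\star$, Assumptions 2 and 3 give $\langle g,y\rangle\ge\bar\eta(\Delta_\xi^t)$. Lemma 2 yields
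$$\|x^{t+1}-x^\star\|^2\le\|x^t-x^\star\|^2-(\eta^t)^2.$$
This also holds when $\eta^t=0$, so induction proves the first two claims. For the last, sum $\Delta_\xi^t\le D\mathcal K(M)(\eta^t+\alpha D)$ and use $\sum_{t<T}\eta^t\le D\sqrt T$. ∎

### C.2 Proof of Theorem 2

Choose aligned pairs $(g,u)$ and $(h,v)$ attaining $\alpha$. Let $V$ be a three-dimensional subspace containing $g$ and $h$, with the norm $\|\cdot\|_\star$, and let $E$ be its dual. The restrictions of $u$ and $v$ to $V$ remain aligned with $g$ and $h$. So $E$ has asymmetry at least $\alpha$.

For a unit vector $\ell\in V$, define the open cone
$$\Omega_\ell=\{g\in V:\ \|g+t\ell\|_\star<\|g\|_\star\text{ for some }t>0\}.$$
If $g\in\Omega_\ell$ and $q$ is any LMO solution in $\mathcal X$, then
$$\|g\|_\star-t\langle\ell,q\rangle=\langle g+t\ell,-q\rangle<\|g\|_\star,$$
so $\langle\ell,q\rangle>0$.

Put $\epsilon=\alpha/100$ and $C_\ell=\operatorname{conv}\{g\in\Omega_\ell:\|g\|_\star\le1\}$. If $\epsilon\ell\in C_\ell$ for some $\ell$, normalizing the vectors and weights gives (3) with $\theta\ge\epsilon$. Suppose instead that this fails for every $\ell$.

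Fix $\ell$. Separation gives $0\ne z\in E$ with $\langle g,z\rangle\le\epsilon\langle\ell,z\rangle$ on $C_\ell$. Since $-\ell/2$ is interior to $C_\ell$, we have $\langle\ell,z\rangle>0$. Normalize $\langle\ell,z\rangle=1$. Then $\langle g,z\rangle\le\epsilon\|g\|_\star$ on $\Omega_\ell$.

Let $(g,u)$ be any aligned pair for $E$ with $\langle\ell,u\rangle<0$. For $t>0$ we have $\|g-t\ell\|_\star>1=\|g\|_\star$, so $g-t\ell\in\Omega_\ell$. Letting $t\to0$ gives $\langle g,z\rangle\le\epsilon$.

It follows that, if $\langle\ell,y\rangle<0$, the function $s\mapsto\|y+sz\|$ has slope at most $\epsilon$ on $(0,|\langle\ell,y\rangle|)$. Hence
$$\|y-\langle\ell,y\rangle z\|\le\|y\|+\epsilon|\langle\ell,y\rangle|.$$
By symmetry this holds for all $y$. Since $|\langle\ell,y\rangle|=\operatorname{dist}(y,\ker\ell)$, we have proved (5) for every plane of $E$. Lemma 1 gives $\alpha<100\epsilon=\alpha$, a contradiction.

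For the converse, let $(\ell,z)$ be aligned. The definition of $\alpha$ gives $\langle g_i,z\rangle\le\alpha-\langle\ell,\operatorname{LMO}(g_i)\rangle\le\alpha$. Averaging gives $\theta\le\alpha$. ∎

### C.3 Common Setup for the Lower Bounds

Take the data of Theorem 2, and let $(\ell,z)$ be aligned. Set $x^0=0$, $x^\star=-Dz$ and $y=x-x^\star$, so that $\langle\ell,y\rangle=\langle\ell,x\rangle+D$.

Inequality (3) holds for all LMO solutions. By compactness there are $c_0,r_0>0$ such that
$$\|g-g_i\|_\star\le r_0\text{ for some }i\quad\Longrightarrow\quad\langle\ell,\operatorname{LMO}(\sigma g)\rangle\ge c_0\text{ for all }\sigma>0. \tag{8}$$

Let $\xi$ be uniform on $[1,2]^n$, let $k$ be large, and define the convex, positively homogeneous function
$$S_\xi(y)=\Big(\sum_i\big(\xi_i\langle g_i,y\rangle\big)_+^k\Big)^{1/k}.$$
Where $S_\xi>0$, its gradient is $\sum_i\xi_i\omega_ig_i$ with $\omega_i=\big((\xi_i\langle g_i,y\rangle)_+/S_\xi\big)^{k-1}$, and $1\le\sum_i\omega_i\le n^{1/k}$. For large $k$, therefore,
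$$\theta\langle\ell,y\rangle\le S_\xi(y)\le3\|y\|,\qquad\|\nabla S_\xi\|_\star\le3. \tag{9}$$

For $\langle\ell,y\rangle>0$, call $\xi$ *clean at $y$* if one term $\xi_j\langle g_j,y\rangle$ is positive and at least $1+k^{-1/2}$ times every other. A union bound over pairs of indices shows that $\xi$ fails to be clean with probability at most $2n^2k^{-1/2}$, uniformly in $y$.

If $\xi$ is clean, then $\omega_i\le(1+k^{-1/2})^{1-k}$ for $i\ne j$. So, for all large $k$,
$$\|\nabla S_\xi(y)-\xi_jg_j\|_\star\le r_0/2. \tag{10}$$

### C.4 Proof of Theorem 3

**Construction.** Let $\bar\rho=\max\{1,\rho\}$ and $\omega=1/(2\bar\rho)$. Let $\psi$ equal $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with
$$\psi'(t)=\frac{\min\{1,\ t/\omega,\ (1-t)/\omega\}}{1-\omega}\qquad\text{on }[0,1].$$
Checking the three pieces gives $\min\{\psi,\bar\rho(1-\psi)\}\le\psi'\le2$. Define
$$F=\frac{2s}{\theta D}S_\xi(y),\qquad\chi=\psi\Big(\frac{2\langle\ell,y\rangle}D-1\Big),\qquad f_\xi=\Phi^{-1}\big(\chi\,\Phi(F)\big).$$
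Each $f_\xi$ is $C^1$, satisfies $0\le f_\xi\le F$, and vanishes when $\langle\ell,y\rangle\le D/2$. This proves Assumption 1.

It remains to check the region $\langle\ell,y\rangle\ge D/2$. There $F\ge s$, $\|y\|\ge D/2$, and
$$\frac{\nabla f_\xi}{\mathcal K(f_\xi)}=\Phi(F)\nabla\chi+\chi\frac{\nabla F}{\mathcal K(F)}. \tag{11}$$

**Assumption 3.** By (9), both $\|\nabla F\|_\star/\mathcal K(s)$ and $F/(\|y\|\mathcal K(s))$ are at most $6\bar\eta(s)/\theta\le D/12$. Hence
$$\Phi(F)\le\Phi(s)+\frac F{\mathcal K(s)}\le\frac{D^2}{16}+\frac{D\|y\|}{12}.$$
Since $\|\nabla\chi\|_\star\le4/D$, the dual norm of (11) is at most $D/4+\|y\|/3+D/12\le\|y\|$.

**Assumption 2.** Pair (11) with $y$ and use $\langle\nabla F,y\rangle=F$. We must show
$$\frac{f_\xi}{\mathcal K(f_\xi)}\le\langle\nabla\chi,y\rangle\,\Phi(F)+\chi\frac F{\mathcal K(F)}.$$
We have $\langle\nabla\chi,y\rangle\ge\min\{\chi,\bar\rho(1-\chi)\}$, so it suffices to treat each term of this minimum.

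For the first, the inequality $\sigma/\mathcal K(\sigma)\le\Phi(\sigma)$ gives $f_\xi/\mathcal K(f_\xi)\le\Phi(f_\xi)=\chi\Phi(F)$.

For the second, $\sigma\mathcal K'(\sigma)\le\bar\rho\,\mathcal K(\sigma)$ shows that $\sigma/\mathcal K(\sigma)+(\bar\rho-1)\Phi(\sigma)$ is nondecreasing. Therefore
$$\frac{f_\xi}{\mathcal K(f_\xi)}\le\frac F{\mathcal K(F)}+(\bar\rho-1)(1-\chi)\Phi(F)\le\chi\frac F{\mathcal K(F)}+\bar\rho(1-\chi)\Phi(F).$$

**Dynamics.** On the half-space $\langle\ell,x\rangle\ge0$ we have $f_\xi=F\ge2s$ and $\nabla f_\xi=\nabla F$. If $x^t$ lies there and $\xi^t$ is clean, then (8) and (10) give
$$\langle\ell,x^{t+1}\rangle\ge(1-\lambda\eta^t)\langle\ell,x^t\rangle+c_0\eta^t\ge0.$$
The sample $\xi^t$ is independent of $x^t$. So the probability of leaving the half-space by time $T$ is at most $2n^2Tk^{-1/2}$, which is below $\delta$ for large $k$. ∎

### C.5 Proof of Corollary 1

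The first row follows from Theorem 1, and from Theorem 3 with $s=10^{-4}\alpha K_0D^2$ and $\delta=1/2$.

For the other upper bounds, let $g$ be the normalized gradient or subgradient at $x$, and let $u$ be aligned with it. Put $m=\langle g,x-x^\star\rangle\ge0$. As in Nesterov's (2018) analysis of the subgradient method, convexity gives $f_\xi(x)\le f_\xi(x^\star+mu)$.

Thus $m\ge\sqrt{2\Delta_\xi(x)/K_0}$ in the smooth case, and $m\ge\Delta_\xi(x)/G$ in the Lipschitz case. Take $\eta^t$ to be the positive part of this lower bound minus $\alpha D$. Lemma 2 gives $\sum_t(\eta^t)^2\le D^2$. The average losses are then at most $K_0D^2(1/T+\alpha^2)$ and $GD(T^{-1/2}+\alpha)$, respectively.

For the smooth lower bound, sample $f_i=\frac{K_0}2\langle g_i,y\rangle_+^2$ with probability $p_i$. For the Lipschitz lower bound, take $f=G\max_i\langle g_i,y\rangle_+$, with an oracle that returns the gradient of an active piece. In both cases (3) keeps $\langle\ell,x^t\rangle\ge0$ forever. On this half-space, Jensen's inequality gives $f\ge K_0\theta^2D^2/2$ in the first case, and $f\ge G\theta D$ in the second. ∎

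### C.6 Proof of Theorem 4

**Construction.** Put $\tau=\theta D/2$. Let $\phi(v)=v^2/2$ for $v\le\tau$, and $\phi(v)=\tau v-\tau^2/2$ otherwise. A sample is *active* with probability $q$, and then has loss $\gamma\phi(S_\xi(y))$. Otherwise its loss is identically zero.

These losses are convex and are minimized at $x^\star$. An active gradient equals $\gamma\min\{1,\tau/S_\xi\}\nabla(S_\xi^2/2)$. It is Lipschitz uniformly in $\xi$, by (9) and the smoothness of the squared $\ell_k$ norm. Once $k$ is fixed, we choose $\gamma>0$ small enough that every loss is $K_0$-smooth. Assumptions 1–3 follow.

Call an iteration an *arrival* if its batch contains an active sample. At other iterations $\eta^t=0$ and the batch gradient vanishes.

Let $\mathcal H=\{x:\langle\ell,x\rangle\ge-D/2\}$. On $\mathcal H$ we have $S_\xi\ge\tau$, so active gradients equal $\gamma\tau\nabla S_\xi$. At an arrival in $\mathcal H$, the batch loss lies in $[\Lambda,4b\Lambda]$, where $\Lambda=\gamma\tau S_{\mathbf 1}(y)/(2b)$. The learning rate therefore lies in $[a(x),Ca(x)]$, where
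$$a(x)=\frac{\Lambda}{D\,\mathcal K(4b\Lambda)},\qquad C=(4b)^{1+\rho}.$$
On $\mathcal H$ the function $a$ is continuous, positive, and at most $A:=\sup\bar\eta<\infty$.

**Most arrivals move uphill.** Choose $W$ with $3b\sum_{j>W}|w_j|\le r_0w_0/2$. Call an arrival *good* if there was no arrival in the preceding $W$ iterations, its batch has exactly one active sample, and that sample is clean.

Suppose the iterates have stayed in $\mathcal H$. At a good arrival, (9) and (10) show that $g^t$ is a positive multiple of a vector within $r_0$ of some $g_j$. By (8), $\langle\ell,x\rangle$ increases by at least $c_0a(x)$. Any other arrival decreases it by at most $Ca(x)$.

Given the history through the previous arrival, the next one fails to be good with probability at most
$$\varepsilon:=(W+1)bq+2n^2k^{-1/2}.$$

**Divergence.** Choose $\nu>0$ with $e^{-\nu D/2}\le\delta$. Then choose $k$ and $q$ so that $\varepsilon<1$ and $(1-\varepsilon)e^{-\nu c_0A}+\varepsilon e^{\nu CA}<1$. By convexity there is $c>0$ with
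$$(1-\varepsilon)e^{-\nu c_0a}+\varepsilon e^{\nu Ca}\le1-ca\qquad\text{for }0\le a\le A.$$

Let $x_m$ be the iterate after $m$ arrivals, stopped on leaving $\mathcal H$, and put $Z_m=e^{-\nu\langle\ell,x_m\rangle}$. Then $Z_0=1$. While $x_m\in\mathcal H$,
$$\mathbb E[Z_{m+1}\mid\text{past}]\le(1-c\,a(x_m))Z_m.$$
Leaving $\mathcal H$ requires $Z_m>1/\delta$. By the maximal inequality for nonnegative supermartingales, this has probability at most $\delta$.

On the complementary event, $Z_m$ converges and $\sum_ma(x_m)Z_m<\infty$ almost surely. A positive limit would give $\sum_ma(x_m)<\infty$. The iterates would then converge to a point of $\mathcal H$ where $a=0$, which is impossible. Hence $\langle\ell,x^t\rangle\to\infty$. Since $f(x)\ge q\gamma\tau\theta\langle\ell,y\rangle/2$ on $\mathcal H$, we conclude that $f(x^t)\to\infty$. ∎
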